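# Optimal PAC Learning in Linear Time with Early-Exit Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training cost of sample-optimal PAC learners that access the hypothesis class through an empirical risk minimization (ERM) oracle. Høgsgaard (2025) gave such a learner whose oracle calls contain only $550d$ examples, where $d$ is the VC dimension. He asked whether the total work can be linear in the sample size $m$, a target that his algorithm misses by a factor of $\log^2 m$. We answer the question affirmatively. For any fixed confidence, our learner makes one pass over the sample, performs $O(m)$ hypothesis evaluations, and calls the oracle $O(1+\log(1/\epsilon))$ times on $550d$ examples. More generally, $O(1+\log(1/\epsilon)/\log(s/d))$ calls on $s\ge 550d$ examples suffice, and we prove a matching lower bound for black-box learners. The main tool is an early-exit filter from crowdsourced learning, with the members of a boosted committee acting as the crowd.

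## 1 Introduction

The statistical cost of realizable PAC learning [Val84] is known up to constants. Learning a class of VC dimension $d$ to error $\epsilon$ with confidence $1-\delta$ takes $m=\Theta((d+\log(1/\delta))/\epsilon)$ examples [EHKV89, Han16]. A single ERM hypothesis can miss this rate by a logarithmic factor, and the known oracle-based remedies take a majority over several.

The computational cost of the optimal rate is less well understood. The learners of [Han16, Lar23] run ERM on a constant fraction of the sample, so they inherit any superlinear behavior of the oracle. Høgsgaard [Høg25] therefore posed two questions. Can an optimal learner keep all its oracle calls small? Can it do so with overall running time linear in $m$? He settled the first with calls on $550d$ examples. The second remained open: with $d$, $\delta$ and the oracle costs fixed, his running time is $O(m\log^2 m)$.

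We thus seek a learner that 1) has optimal sample complexity in all three parameters; 2) makes as few oracle calls as possible, each on $O(d)$ examples; and 3) spends constant amortized work on each example.

The last two requirements appear to conflict. A hypothesis trained on $O(d)$ examples may have constant error, so about $\log(1/\epsilon)$ of them must be combined, and boosting evaluates each of them on every example. Indeed, our analysis shows that ordinary boosting followed by a vote meets the first two requirements.

**Theorem 1** (Theorem 4, informal). *The majority of five boosted classifiers is an optimal PAC learner. In expectation it makes $O(\log(1/\epsilon))$ oracle calls of size $550d$ and $O(m\log(1/\epsilon))$ hypothesis evaluations.*

To remove the remaining logarithm, we must train a classifier with fewer evaluations than it takes to run all its voters once on the training set.

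### 1.1 Main results: a linear-time learner

**Theorem 2** (Theorems 7 and 8, informal). *Fix $\delta\le 1/4$. For every $s\ge550d$ there is a one-pass optimal PAC learner that performs $O(m)$ hypothesis evaluations and other operations, and makes*
$$O\Big(1+\frac{\log(1/\epsilon)}{\log(s/d)}\Big)$$
*oracle calls on at most $s$ examples each. This number of calls is optimal for black-box learners, even if they use more examples and unlimited computation.*

The algorithm also applies to weak learners with any advantage $\gamma$; see Appendix A.

### 1.2 Overview of techniques

Our starting point is the crowdsourced learner of Shen and Zeng [SZ20], which builds on Awasthi et al. [ABHM17] and on the three-classifier boosting of Schapire [Sch90]. There, labeling an instance reliably takes logarithmically many noisy votes. Their algorithm pays this price only on small sets. It screens the large set by a sequential vote that stops as soon as the crowd agrees with a preliminary classifier, and most instances leave after $O(1)$ votes.

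**1) The committee as a crowd.** We exchange the roles in this test. The label is now trusted, and the expensive object is the classifier, a majority vote over a committee. A random member of the committee acts as a noisy worker. We train a committee on a small seed, poll it on each new example, and discard the example once the poll agrees clearly enough with the label. Each mistake of the committee survives with constant probability. The survivors are few enough for full boosting to be affordable.

**2) Thin error sets.** The baseline in [SZ20] is the sample size $\frac d\epsilon\log\frac1\epsilon$, and we cannot afford its logarithm. We therefore do not bound the error of one three-phase run. We show instead that its random error set has a small overlap with every *fixed* weight function. This property tolerates a filter that loses half of the mistakes. A moment argument then shows that three independent error sets share only $O(\epsilon)$ mass, so five runs suffice.

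**3) An oracle with a hidden core.** For the lower bound, we construct an ERM oracle whose answers all err on a common region. The learner cannot distinguish that region from the one where all the answers are right, and a call shrinks it by a factor of only about $s/d$.

## 2 Related Works

Three lines of research bear on our results.

**Optimal PAC learning.** Simon [Sim15] came close to the optimal rate by voting over nested samples, and Hanneke [Han16] attained it. Larsen [Lar23] proved that bagging is optimal. Aden-Ali et al. [AHLZ24] showed that a majority of three ERM hypotheses is optimal in expectation, by studying the overlap of independent error sets. Rawal and Zhivotovskiy [RZ26] obtained the high-probability statement. All these learners run ERM on $\Omega(m)$ examples. Our Theorem 6 follows the overlap-and-moments approach of the last two works. We prove it in full because our voters lie outside the class and are not consistent with their samples. The closest result on running time is [Høg25], which we compare with ours in Remark 9.

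**Boosting.** Larsen and Ritzert [LR22] determined the sample complexity of weak-to-strong learning. Majorities of five and of three boosted classifiers attain it in expectation [HLM24, HL25]. These methods boost on samples of linear size. Boosting by filtering [Sch90, Fre95, BS07] trains on few examples, but its known sample bounds have extra logarithmic factors. Freund's lower bound on the number of rounds [Fre95] uses independent noisy copies of the target. Ours holds for an exact ERM oracle in every VC dimension, including $d=1$.

**Sampling and sequential tests.** Our filter is a test in the sense of Wald [Wal45], used in the manner of [ABHM17, SZ20]. Early stopping of ensemble votes has also been studied as a way to speed up prediction [KM26]. Solving a subsample and adding its violators is the principle of Clarkson's algorithm for linear programming [Cla95]. That algorithm needs solutions determined by few constraints, which a general VC class does not provide.

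## 3 Preliminaries

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $\{-1,1\}$ with VC dimension at most $d$, where $d\ge1$. Examples are pairs $(x,h^*(x))$, with $x$ drawn independently from an unknown distribution $\mathcal D$. The error of a classifier $h$ is $\mathcal D(\{x:h(x)\ne h^*(x)\})$. Integrals are with respect to $\mathcal D$ or its powers, and we make the usual measurability assumptions. For $\epsilon,\delta\in(0,1)$, put $m_{\epsilon,\delta}=(d+\ln(1/\delta))/\epsilon$.

**Assumption 1.** The target $h^*$ belongs to $\mathcal H$. The learner has an *ERM oracle*, a fixed map that sends each sequence of correctly labeled examples to a member of $\mathcal H$ consistent with it.

**Cost model.** As in [Høg25], an oracle call on at most $s$ examples costs $U_T(s)$. Evaluating a returned hypothesis at one point costs $U_I\ge1$. Arithmetic operations, memory accesses and uniform random draws have unit cost. In particular, the alias method samples from a weighted list in constant time after linear preprocessing [Vos91].

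**Parameters.** The margin parameter is $\gamma=1/2$, except in Appendix A. With the absolute constant $c_0$ of Lemma 19, set
$$\Delta=\Big\lceil \frac{4c_0^2d}{\gamma^2}+\ln\frac{100}{\delta}\Big\rceil,\qquad r=\lceil\epsilon^{-1/3}\rceil,\qquad n=50000\,\Delta r^3. \tag{3.1}$$
Thus $r\ge2$ and $e^{-\Delta}\le\delta/100$. For $\gamma=1/2$ we have $n=\Theta(m_{\epsilon,\delta})$.

**Committees.** A *committee* is a finite list $F=(h_1,\dots,h_T)$ of members of $\mathcal H$. As a classifier, it predicts their majority vote. Its *margin* at $x$ is
$$\mu_F(x)=\frac1T\sum_{t=1}^T h_t(x)h^*(x).$$
All its mistakes lie in $R(F)=\{x:\mu_F(x)\le0\}$.

**Definition 1.** A committee *fits* a multiset $K$ of examples if its margin is less than $\gamma$ on at most $\Delta$ entries of $K$.

A committee that fits $K$ also fits every sub-multiset of $K$. Allowing $\Delta$ exceptions keeps a $\log d$ term out of the number of boosting rounds.

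### 3.1 A natural approach and its cost

Boosting by resampling [FS97, Høg25] produces a fitting committee from small oracle calls. For an integer $s\ge550d$, let
$$\rho=\frac{2d}{s}\Big(\log_2\frac{2es}{d}+4\Big),\qquad T=\Big\lceil\frac{4\ln(3n/\Delta)}{\ln(1/(16\rho))}\Big\rceil .$$
The quantity $\rho$ decreases with $s/d$ and is below $1/17$ at $s/d=550$. Hence $\ln(1/(16\rho))=\Theta(\log(s/d))$, and
$$T=O\Big(1+\frac{\log(1/\epsilon)}{\log(s/d)}\Big). \tag{3.2}$$

> **Algorithm 1: Fit$(K)$**
>
> 1. Give every entry of $K$ weight $1$.
> 2. For $t=1,\dots,T$:
>    - (a) Draw $s$ entries independently in proportion to their weights, and call the oracle on them to get $h_t$. If $|K|\le s$, call it on $K$ instead.
>    - (b) Evaluate $h_t$ on $K$. If it errs on more than a $\rho$ fraction of the weight, *reject* it and repeat (a).
>    - (c) Multiply the weight of each entry misclassified by $h_t$ by $1/\rho$.
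> 3. Return $(h_1,\dots,h_T)$.

An *attempt* is one execution of (a) and (b).

**Proposition 3.** *If $|K|\le3n$, then Fit$(K)$ returns a committee that fits $K$. An attempt costs $U_T(s)+O(|K|)U_I$. Conditionally on the past, it is rejected with probability at most $8^{-d}$.*

> **Natural approach.** Run Fit on five independent samples of size $n$, and return the majority of the five resulting classifiers.

**Theorem 4** (Natural approach). *The natural approach has error at most $\epsilon$ with probability at least $1-\delta$. Its expected cost is $O(T)\,U_T(s)+O(Tm_{\epsilon,\delta})\,U_I$.*

**Remark 5.** At $s=550d$ this saves one of the two logarithmic factors in [Høg25]. The work per example still grows as $\log(1/\epsilon)$, because step (b) visits the whole sample in every round.

## 4 Main Algorithm and Performance Guarantee

The main algorithm runs Fit only on multisets of size $O(n/r)$. We first identify the property of the natural approach that must be preserved.

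**Definition 2.** A random set $E\subseteq\mathcal X$ is *thin* if, for every fixed function $g:\mathcal X\to[0,1/2]$,
$$\mathbb E\exp\Big(\frac n6\int_E g\Big)\le\exp\Big(\frac{3\Delta}{2}+6n\int g^2\Big).$$

**Theorem 6** (Aggregation). *Suppose that the set of points misclassified by a random classifier is thin. Then the majority of five independent copies has error at most $\epsilon$ with probability at least $1-\delta/10$.*

It therefore suffices to produce a thin error set in linear time. Let $L=\lceil32/\gamma^2\rceil$. The routine Filter is given in Section 4.2, and unions below keep multiplicities.

> **Algorithm 2: Main Algorithm**
>
> Perform five independent runs of the following.
>
> - **Phase 1.** Let $K_1$ consist of $\Delta r^2$ fresh examples. Set $F_1\leftarrow\text{Fit}(K_1)$.
> - **Phase 2.** Set $K_2\leftarrow K_1\cup\text{Filter}(F_1)$ and $F_2\leftarrow\text{Fit}(K_2)$.
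> - **Phase 3.** Set $K_3\leftarrow K_2\cup\text{Filter}(F_2)$ and $F_3\leftarrow\text{Fit}(K_3)$.
> - Record the majority of the three classifiers $F_1,F_2,F_3$.
>
> Return the majority of the five recorded classifiers.
>
> **Budgets.** Stop and return a constant classifier if any of the following happens:
>
> - a call to Filter exceeds $8Ln$ evaluations;
> - a call to Filter keeps more than $22n/r$ examples;
> - the total number of rejected attempts reaches $k=\lceil(15T+\log_2(10/\delta))/(2d)\rceil$.

**Theorem 7** (Main result). *Let $\epsilon,\delta\in(0,1)$ and $s\ge550d$. Under Assumption 1, Algorithm 2 has error at most $\epsilon$ with probability at least $1-\delta$. It reads at most $m=\Theta(m_{\epsilon,\delta})$ examples in one pass and stores $O(\epsilon^{1/3}m)$ of them. With $T$ as in (3.2) and $\zeta=\ln(1/\delta)/d$:*

1. *its expected training cost is $O(m)\,U_I+O(T)\,U_T(s)$;*
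2. *its worst-case training cost is $O\big(m(1+\epsilon^{1/3}\zeta)\big)\,U_I+O(T+\zeta)\,U_T(s)$;*
3. *a prediction costs $O(T)\,U_I$.*

*The coefficients of $U_T(s)$ count oracle calls, and all implied constants are absolute.*

Call a learner *black-box* if its only access to $\mathcal H$ is through oracle calls on examples it has drawn. It may read each returned hypothesis on all of $\mathcal X$, compute without limit, and output any classifier.

**Theorem 8** (Lower bound). *Let $\epsilon\le2^{-24}$. Let $\mathcal X$ be a finite set whose size is a multiple of $d$ and at least $\max\{16m,1/\epsilon\}$, and let $\mathcal D$ be uniform. Suppose a black-box learner draws $m$ examples and makes at most $Q$ calls, each on at most $s$ examples. Suppose it has error at most $\epsilon$ with probability at least $3/4$ for every class of VC dimension at most $d$, every target in the class, and every ERM oracle. Then*
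$$Q\ge\frac{\log_2(1/\epsilon)}{16\,\big(3+\log_2(1+s/d)\big)}.$$

**Remark 9** (The linear-time question). Take $s=550d$. The training bound of [Høg25, Theorem 1] allows $O(\log\frac1{\epsilon\delta}\log\frac m\delta)$ oracle calls, and as many evaluations per example. That paper treats $d$, $\delta$, $U_I$ and $U_T(550d)$ as fixed when discussing linearity. Under this convention our worst-case cost is $O(m)$, which answers its second question. For example, for halfspaces in $\mathbb R^d$ and fixed $\delta$, we use $O(md)$ arithmetic operations and solve $O(1+\log(1/\epsilon))$ linear programs with $O(d)$ constraints each.

**Remark 10** (Size versus number of calls). For fixed $\delta\le1/4$ and small $\epsilon$, Theorems 7 and 8 determine the number of calls up to a constant factor for every $s\ge550d$. In particular, for any fixed $c>0$, a constant number of calls on $O(d\epsilon^{-c})$ examples gives the optimal sample complexity in linear time.

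**Remark 11** (Very high confidence). The worst-case number of evaluations is $O(m)$ whenever $\delta\ge\exp(-d\epsilon^{-1/3})$. For smaller $\delta$ and $s=550d$, we prove this only in expectation. The worst-case bound can be restored by running the algorithm with $\lceil d+\ln(1/\delta)\rceil$ in place of $d$, which enlarges the oracle calls.

In the rest of this section we analyze Algorithm 2 *without* its budgets, so that the five runs are independent. Appendix F shows that the budgets are rarely reached.

### 4.1 Analysis of Phase 1

The seed $K_1$ is far too small to give error $\epsilon$. Its purpose is to make the committees cheap to poll, by giving them a large margin on most of the distribution.

**Proposition 12.** *With probability at least $1-\delta/100$, every committee $F$ that fits $K_1$ satisfies $\mathcal D(\{x:\mu_F(x)\le\gamma/2\})\le9/r$.*

The statement is uniform in $F$. Since $K_1\subseteq K_2$, it covers $F_2$ as well as $F_1$.

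### 4.2 Analysis of Phase 2

Phase 2 collects mistakes of $F_1$ from $n$ fresh examples without computing its full vote on them. As in [SZ20], the test is one-sided. Agreement ends a poll early, while an example is kept only after a long poll.

> **Algorithm 3: Filter$(F)$**
>
> For each of $n$ fresh examples $(x,y)$:
>
> 1. Set $W\leftarrow0$.
> 2. Repeat up to $L\lceil\ln r\rceil$ times:
>    - Draw a uniformly random member $h$ of $F$, and set $W\leftarrow W+yh(x)-\gamma/4$.
>    - If $W\ge2/\gamma$, discard the example and move to the next one.
> 3. If the example was not discarded, keep it.
>
> Return the kept examples.

**Lemma 13.** *Consider the poll for a fixed $x$. If $\mu_F(x)\le0$, the example is kept with probability at least $1/2$. If $\mu_F(x)>\gamma/2$, it survives the first $jL$ draws with probability at most $2e^{-j}$, for each integer $0\le j\le\lceil\ln r\rceil$.*

Typical examples thus cost $O(L)$ evaluations. The others may cost $O(L\log r)$, but Proposition 12 bounds their mass by $9/r$.

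**Proposition 14.** *Suppose $\mathcal D(\{x:\mu_F(x)\le\gamma/2\})\le9/r$. With probability at least $1-\delta/50$, Filter$(F)$ makes at most $8Ln$ evaluations and keeps at most $22n/r$ examples.*

### 4.3 Analysis of Phase 3

Schapire's construction trains the third classifier where the first two disagree. We have the labels, so we instead train it on the filtered mistakes of both. A run errs only where two of its committees err, and the later of the two has fitted a sample of the earlier one's mistakes.

**Proposition 15.** *The set of points misclassified by the classifier recorded in one run is thin.*

Theorem 6 and Proposition 15 give the error bound of Theorem 7. Propositions 3, 12 and 14 give its cost bounds. Appendix F puts these together.

## 5 Conclusion

In the realizable setting, the optimal sample complexity, linear training time and the optimal number of small ERM calls can be attained by one algorithm. The saving comes from polling a committee as one would poll a noisy crowd. Our constants are large, and we have not tried to reduce them. We leave open the agnostic setting, and whether the $O(\gamma^{-2})$ evaluations per example in Appendix A are necessary.

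## A From ERM to Weak Learners

Let $\gamma\in(0,1/2]$ and drop the requirement that $h^*\in\mathcal H$. A *$\gamma$-weak learner* maps every weighted multiset of correctly labeled examples to some $h\in\mathcal H$ that errs on at most a $1/2-\gamma$ fraction of the weight.

**Theorem 16.** *Given a $\gamma$-weak learner, one can attain error $\epsilon$ with probability $1-\delta$ in one pass over*
$$m=\Theta\Big(\frac{d}{\gamma^2\epsilon}+\frac{\log(1/\delta)}{\epsilon}\Big)$$
*examples. In the worst case, the algorithm makes $O(\gamma^{-2}\log(2/\epsilon))$ calls to the weak learner and $O(m/\gamma^2)$ evaluations and other operations.*

This is the optimal sample size of [LR22].

*Proof.* Modify Fit to use $T=\lceil2\gamma^{-2}\ln(3n/\Delta)\rceil$ rounds. In round $t$, obtain $h_t$ from the weak learner and multiply the weight of each $(x,y)$ by $e^{-\gamma yh_t(x)}$.

The weighted mean of $yh_t(x)$ is at least $2\gamma$. By Hoeffding's lemma, each round multiplies the total weight by at most $e^{-2\gamma^2+\gamma^2/2}$. An entry with margin below $\gamma$ ends with weight above $e^{-\gamma^2T}$. For $|K|\le3n$ there are therefore at most $|K|e^{-\gamma^2T/2}\le\Delta$ such entries, so the committee fits $K$.

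Lemma 17 and the arguments of Appendices C–F hold for every $\gamma\in(0,1/2]$. Apart from counting attempts, they use only that Fit returns a fitting committee. There are now no rejections. Within the budgets, Filter makes $O(Ln)$ evaluations and Fit makes $O(Tn/r)$. Both are $O(n/\gamma^2)$. ∎

## B Omitted Proofs from Section 3.1

*Proof of Proposition 3.* Apply Lemma 18 to the weighted distribution on $K$, with failure probability $8^{-d}$. Its error bound is
$$\frac2s\Big(d\log_2\frac{2es}d+3d+1\Big)\le\rho.$$
This gives the rejection probability. A call on all of $K$ is never rejected. Sampling occurs only when $s<|K|$, so the alias method gives the stated cost.

An accepted round multiplies the total weight by at most $1+\rho(1/\rho-1)<2$. An entry with margin below $1/2$ is misclassified in more than $T/4$ rounds, so its final weight exceeds $\rho^{-T/4}$. The number of such entries is at most $|K|(16\rho)^{T/4}\le\Delta$. ∎

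The next lemma is the source of all our generalization bounds. It is a weighted, exponential-moment form of the margin argument of [KP02].

**Lemma 17.** *Let $(x_i,w_i)$, $i=1,\dots,N$, be independent copies of a random pair $(x,w)\in\mathcal X\times[0,1/2]$. Define*
$$\Phi=\sup_F\;N\,\mathbb E_{(x,w)}\big[w\,\mathbf 1\{\mu_F(x)\le\gamma/2\}\big],$$
*where $F$ ranges over the committees that fit the multiset $\{x_i:w_i>0\}$, and $\sup\emptyset=-\infty$. Then*
$$\mathbb Ee^{\Phi}\le\exp\big(3\Delta/2+6N\,\mathbb Ew^2\big).$$

*Proof.* Let $\varphi$ equal $1$ on $(-\infty,\gamma/2]$, equal $0$ on $[\gamma,\infty)$, and be linear in between. Put $f_F(x,w)=w\varphi(\mu_F(x))$. A committee in the supremum has $\sum_if_F(x_i,w_i)\le\Delta/2$. Hence $\Phi\le\Delta/2+\Psi$, where
$$\Psi=\sup_F\sum_{i=1}^N\big(\mathbb Ef_F-f_F(x_i,w_i)\big)$$
and $F$ now ranges over all committees.

Let $\sigma_i$ be independent uniform signs, and put $Z=\sup_F\sum_i\sigma_if_F(x_i,w_i)$. Jensen's inequality with an independent copy of the sample, followed by symmetrization and Cauchy–Schwarz, gives $\mathbb Ee^\Psi\le\mathbb Ee^{2Z}$.

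Condition on the sample and write $V=\sum_iw_i^2$. The function $\varphi$ is $(2/\gamma)$-Lipschitz. Also, a linear functional has the same supremum over averages of members of $\mathcal H$ as over $\mathcal H$. Lemmas 20 and 19 therefore give
$$\mathbb E_\sigma Z\le\frac2\gamma\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_i\sigma_iw_ih(x_i)\le\frac{2c_0}{\gamma}\sqrt{dV}\le\sqrt{\Delta V}.$$
Changing $\sigma_i$ changes $2Z$ by at most $4w_i$. By Lemma 21,
$$\mathbb E_\sigma e^{2Z}\le\exp\big(2\sqrt{\Delta V}+2V\big)\le\exp(\Delta+3V).$$
Finally, $e^u\le1+2u$ on $[0,1]$ and $3w^2\le3/4$. Thus $\mathbb Ee^{3V}\le\exp(6N\,\mathbb Ew^2)$. ∎

*Proof of Theorem 4.* Fix $g:\mathcal X\to[0,1/2]$. Apply Lemma 17 to one of the five samples, with $N=n$ and $w=g(x)$. Its committee $F$ satisfies $n\int_{R(F)}g\le\Phi$, so its error set is thin. Theorem 6 gives the error bound. By Proposition 3, the expected number of attempts is $O(T)$, which gives the cost. ∎

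## C Analysis of Phase 1

*Proof of Proposition 12.* Apply Lemma 17 to $K_1$, with $N=\Delta r^2$ and the constant weight $w=1/r$. This gives $\mathbb Ee^\Phi\le e^{7.5\Delta}$. By Markov's inequality, $\Phi\le8.5\Delta$ with probability at least $1-e^{-\Delta}$. On this event, every $F$ that fits $K_1$ satisfies
$$\Delta r\cdot\mathcal D(\{x:\mu_F(x)\le\gamma/2\})\le8.5\Delta. \qquad\blacksquare$$

## D Analysis of Phase 2

*Proof of Lemma 13.* Extend the poll indefinitely. The votes $\xi_t=yh(x)$ are independent signs with mean $\mu=\mu_F(x)$. Put $W_t=\sum_{i\le t}(\xi_i-\gamma/4)$. Hoeffding's lemma gives, for every real $\lambda$,
$$\mathbb Ee^{\lambda(\xi_t-\gamma/4)}\le\exp\big(\lambda(\mu-\gamma/4)+\lambda^2/2\big).$$

If $\mu\le0$, take $\lambda=\gamma/2$. The right side is at most $1$, so $e^{\gamma W_t/2}$ is a nonnegative supermartingale. By the maximal inequality, $W_t$ ever reaches $2/\gamma$ with probability at most $e^{-1}<1/2$.

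If $\mu>\gamma/2$, take $\lambda=-\gamma/4$. Markov's inequality gives
$$\Pr(W_t<2/\gamma)\le e^{1/2}e^{-t\gamma^2/32}.$$
At $t=jL$ this is at most $2e^{-j}$. ∎

*Proof of Proposition 14.* By the hypothesis and Lemma 13, each fresh example is kept independently with probability at most $9/r+2/r$. By the Chernoff bound, more than $22n/r$ are kept with probability at most $e^{-11n/(3r)}\le e^{-\Delta}$.

Let $\tau$ be the number of evaluations spent on a fresh example. We always have $e^{\tau/(2L)}\le\sqrt{er}$. Split according to whether the margin is at most $\gamma/2$. When it is larger, group the values of $\tau$ into the intervals $(jL,(j+1)L]$. Since $r\ge2$,
$$\mathbb Ee^{\tau/(2L)}\le\frac9r\sqrt{er}+\sum_{j\ge0}2e^{-j}e^{(j+1)/2}\le10.5+8.4<e^3.$$
The $n$ polls are independent. Their total length therefore exceeds $8Ln$ with probability at most $e^{3n-4n}\le e^{-\Delta}$. The two failure probabilities sum to at most $\delta/50$. ∎

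## E Analysis of Phase 3

*Proof of Proposition 15.* Write $R_i=R(F_i)$, and let $E$ be the error set of the run. Then
$$E\subseteq(R_1\cap R_2)\cup(R_1\cap R_3)\cup(R_2\cap R_3).$$
Even without budgets, $|K_3|\le\Delta r^2+2n\le3n$. So each $F_j$ fits $K_j$.

Fix $g:\mathcal X\to[0,1/2]$ and a pair $i<j$. Condition on everything that precedes the call Filter$(F_i)$. For the $l$-th example of that call, let
$$w_l=g(x_l)\,\mathbf 1\{\text{the example is kept}\}.$$
The pairs $(x_l,w_l)$ are independent and identically distributed, and $\mathbb Ew^2\le\int g^2$. By Lemma 13, every fixed committee $F$ satisfies
$$\mathbb E\big[w\,\mathbf 1\{\mu_F(x)\le\gamma/2\}\big]\ge\frac12\int_{R_i\cap R(F)}g.$$

All kept examples belong to $K_j$. Hence $F_j$ is among the committees in the supremum of Lemma 17, however it depends on later randomness. Put $Y_{ij}=\frac n2\int_{R_i\cap R_j}g$, so that $Y_{ij}\le\Phi$. Removing the conditioning gives
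$$\mathbb Ee^{Y_{ij}}\le\exp\Big(\frac{3\Delta}2+6n\int g^2\Big).$$
Finally, $\frac n6\int_Eg\le\frac13(Y_{12}+Y_{13}+Y_{23})$. Convexity of the exponential completes the proof. ∎

## F Proofs of Theorems 6 and 7

*Proof of Theorem 6.* Let $E$ be the thin error set.

**Step 1: conditioning on an event.** Let $A$ be any event of probability $p>0$, and define the deterministic function $v(x)=\Pr(x\in E\mid A)$. By Fubini's theorem, $\mathbb E[\int_Ev\mid A]=\int v^2$. Apply Definition 2 with $g=v/72$, restrict the expectation to $A$, and use Jensen's inequality:
$$p\exp\Big(\frac n{432}\int v^2\Big)\le\exp\Big(\frac{3\Delta}2+\frac n{864}\int v^2\Big).$$
Thus $\int v^2\le\frac{864}n\big(\frac{3\Delta}2+\ln\frac1p\big)$. Since $p^{1/\Delta}\ln(1/p)\le\Delta/e$, we obtain
$$p^{1/\Delta}\int v^2\le a,\qquad\text{where } a=\frac{1728\Delta}{n}. \tag{F.1}$$

**Step 2: moments of the overlap.** For $0\le j\le\Delta$, define
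$$p_j(x_1,\dots,x_j)=\Pr(x_1,\dots,x_j\in E),\qquad M_j=\int p_j^{\,2+j/\Delta},$$
with $p_0=M_0=1$.

Let $j<\Delta$ and fix $x_1,\dots,x_j$ with $p=p_j(x_1,\dots,x_j)>0$. Apply Step 1 to the event $A=\{x_1,\dots,x_j\in E\}$. Then $p_{j+1}(x_1,\dots,x_j,x)=p\,v(x)$. Using $v\le1$ and (F.1),
$$\int\big(p\,v(x)\big)^{2+(j+1)/\Delta}\,d\mathcal D(x)\le p^{2+j/\Delta}\cdot p^{1/\Delta}\int v^2\le a\,p^{2+j/\Delta}.$$
Tuples with $p=0$ contribute nothing. Integrating over $x_1,\dots,x_j$ gives $M_{j+1}\le aM_j$, so $M_\Delta\le a^\Delta$.

For three independent copies $E,E',E''$, Fubini's theorem gives
$$\mathbb E\big[\mathcal D(E\cap E'\cap E'')^\Delta\big]=\int p_\Delta^{\,3}=M_\Delta\le a^\Delta.$$
Hence $\mathcal D(E\cap E'\cap E'')>ea$ with probability at most $e^{-\Delta}$.

**Step 3: the vote.** A majority of five errs only where one of the ten triples errs unanimously. With probability at least $1-10e^{-\Delta}\ge1-\delta/10$, its error is at most $10ea<r^{-3}\le\epsilon$. ∎

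*Proof of Theorem 7.*

**Error.** Consider first the algorithm without budgets. Proposition 15 and Theorem 6 bound its failure probability by $\delta/10$.

Proposition 12 fails for one of the five seeds with probability at most $\delta/20$. Each of the ten calls to Filter uses fresh examples. If the seed of its run is good, Proposition 14 applies conditionally on the past. These calls contribute at most $\delta/5$ in total.

At most $15T$ attempts are accepted. If $k$ rejections occur, then some $k$ of the first $15T+k$ attempts are rejected. By Proposition 3, this has probability at most
$$2^{15T+k}8^{-dk}\le2^{15T-2dk}\le\delta/10.$$
The four contributions sum to less than $\delta$. Outside these events no budget stops the algorithm, and its error is at most $\epsilon$.

**Cost.** The algorithm reads at most $5(\Delta r^2+2n)=\Theta(m_{\epsilon,\delta})$ examples and never returns to a discarded one. The budgets ensure that each $K_j$ has at most $45n/r$ entries and that filtering costs $O(n)U_I$ in total.

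An attempt therefore costs $U_T(s)+O(n/r)U_I$. There are at most $\frac87\cdot15T$ attempts in expectation, and at most $15T+k=O(T+\zeta)$ in the worst case. Since $T=O(\log r)$, we have $Tn/r=O(n)$. Also $\zeta n/r\le\epsilon^{1/3}\zeta n$. This proves claims 1 and 2. The output consists of $15T$ hypotheses, which proves claim 3. ∎

## G Proof of Theorem 8

**The instance.** Split $\mathcal X$ into $d$ equal blocks, and let $b(x)$ be the block of $x$. Independently for each $x$, draw a uniform sign $h^*(x)$ and an independent *level* $\ell(x)\in\{0,1,\dots\}$ with $\Pr(\ell(x)\ge i)=2^{-i}$. For $u\in\{1,2,\dots,\infty\}^d$, define
$$h_u(x)=\begin{cases}-h^*(x)&\text{if }\ell(x)\ge u_{b(x)},\\ \phantom{-}h^*(x)&\text{otherwise.}\end{cases}$$
Let $\mathcal H$ consist of all the $h_u$. It contains $h^*$. Within a block the error sets form a chain, so no two points of one block are shattered. The VC dimension is therefore at most $d$.

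The oracle returns $h_u$, where $u_b$ is one more than the largest level submitted in block $b$, or $1$ if nothing is submitted there. This hypothesis is consistent with the submitted examples.

Probabilities below include the choice of the instance. By averaging, the learner's error is at most $\epsilon$ with probability at least $3/4$.

**Step 1: each call makes limited progress.** Let $\kappa^t$ be the coordinatewise maximum of $(1,\dots,1)$ and the vectors $u$ used in the first $t$ calls. Fix $h^*$, the training instances and the learner's coins.

For a fixed vector $z$, consider the truncated levels $\min\{\ell(x),z_{b(x)}\}$. If $\kappa^t=z$, then every point submitted so far has level below $z_{b(x)}$, and every returned $h_u$ has $u\le z$. By induction on the calls, any other levels with the same truncation produce the same first $t$ calls and answers. The truncated levels thus determine whether $\kappa^t=z$, and on that event they determine the next query.

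Condition on these truncated levels, and suppose the next query has $s_b$ points in block $b$. Each has level at least $z_b+i$ with conditional probability at most $2^{-i}$. The conditional expectation of $\kappa_b^{t+1}-\kappa_b^t$ is therefore at most
$$\sum_{i\ge0}\min\{1,s_b2^{-i}\}\le3+\log_2(1+s_b).$$
Let $\kappa$ be the final vector, and let $x$ be an independent uniform test point. Since $\sum_bs_b\le s$, concavity gives
$$\mathbb E\,\kappa_{b(x)}\le\Gamma,\qquad\text{where }\Gamma=1+Q\big(3+\log_2(1+s/d)\big). \tag{G.1}$$

**Step 2: high levels look like level zero.** Condition on $x$, on a training set $S$ not containing $x$, on the learner's coins, and on the labels and levels of all other points. For each sign $y$, define two events:

- $A_y$ is the event that $h^*(x)=y$ and $\ell(x)=0$. It has probability $1/4$ and determines the whole run. Let $z_y\ge1$ be the resulting value of $\kappa_{b(x)}$.
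- $B_y$ is the event that $h^*(x)=-y$ and $\ell(x)\ge z_y$. It has probability $2^{-z_y}/2\le1/4$.

These four events are disjoint. The point $x$ is never submitted to the oracle. By induction on the calls, the learner receives identical hypotheses on $A_y$ and on $B_y$, all of which predict $y$ at $x$. It therefore outputs the same classifier on both events. That classifier is wrong at $x$ on one of them, and its error rates on the two differ by $1/|\mathcal X|\le\epsilon$.

Suppose the error on $A_y$ is at most $\epsilon$. Then $A_y\cup B_y$ contains an event of probability at least $2^{-z_y}/2=2\cdot2^{-z_y}\Pr(A_y)$ on which the output is wrong at $x$ and has error at most $2\epsilon$. Summing over $y$ and removing the conditioning gives
$$2\epsilon\ \ge\ \Pr(\text{wrong at }x,\ \text{error}\le2\epsilon)\ \ge\ 2\,\mathbb E\Big[2^{-\kappa_{b(x)}}\,\mathbf 1\{x\notin S,\ \ell(x)=0,\ \text{error}\le\epsilon\}\Big].$$
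The first inequality holds because $x$ is uniform and independent of the instance and the run.

**Step 3: conclusion.** We have $\Pr(\ell(x)=0)=1/2$, $\Pr(x\in S)\le1/16$, and $\Pr(\text{error}>\epsilon)\le1/4$. By (G.1) and Markov's inequality, $\Pr(\kappa_{b(x)}>8\Gamma)\le1/8$. So with probability at least $1/16$, the indicator above equals $1$ and $\kappa_{b(x)}\le8\Gamma$. It follows that $\epsilon\ge2^{-8\Gamma-4}$. Since $\epsilon\le2^{-24}$,
$$Q\big(3+\log_2(1+s/d)\big)\ge\frac{\log_2(1/\epsilon)-12}{8}\ge\frac{\log_2(1/\epsilon)}{16}. \qquad\blacksquare$$

## H Useful Lemmas

The following facts are standard. Throughout, $\sigma_1,\dots,\sigma_N$ are independent uniform signs.

**Lemma 18** ([BEHW89]; in this form, [Høg25, Lemma 1]). *Let $h^*\in\mathcal H$, and draw $s\ge d$ independent examples from any distribution. With probability at least $1-\eta$, every member of $\mathcal H$ consistent with them has error at most $\frac2s\big(d\log_2\frac{2es}d+\log_2\frac2\eta\big)$.*

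**Lemma 19** (Weighted Rademacher bound). *There is an absolute constant $c_0$ such that, for all $x_1,\dots,x_N\in\mathcal X$ and all real $w_1,\dots,w_N$,*
$$\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_iw_ih(x_i)\le c_0\Big(d\sum_iw_i^2\Big)^{1/2}.$$

*Proof.* Rescale so that $\sum_iw_i^2=1$, and let $\nu$ be the probability measure that puts mass $w_i^2$ at $x_i$. The process is sub-Gaussian in the $L_2(\nu)$ metric. For every probability measure $\nu$, the logarithm of the covering number of $\mathcal H$ at radius $t\le2$ is $O(d\log(4/t))$ [VW96, Theorem 2.6.4]. Dudley's entropy integral [VW96, Corollary 2.2.8] is therefore $O(\sqrt d)$. ∎

**Lemma 20** (Contraction; see [MZ03]). *Let $\mathcal V\subset\mathbb R^N$ be bounded, and let $\psi_i:\mathbb R\to\mathbb R$ be $\lambda_i$-Lipschitz. Then*
$$\mathbb E\sup_{v\in\mathcal V}\sum_i\sigma_i\psi_i(v_i)\le\mathbb E\sup_{v\in\mathcal V}\sum_i\sigma_i\lambda_iv_i.$$

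**Lemma 21** (Bounded differences [McD89]). *Let $Y$ be a function of independent random variables that changes by at most $c_i$ when only the $i$-th variable changes. Then $\mathbb Ee^Y\le\exp\big(\mathbb EY+\frac18\sum_ic_i^2\big)$.*
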